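# Sparse Gauss–Newton Factors for Operator Learning at Machine Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CHONKNORIS method of Bacho et al. reaches machine precision by unrolling a Newton–Kantorovich iteration in which the inverse Gauss–Newton Hessian is replaced by a predicted product $\hat R\hat R^T$. The factor $\hat R$ is dense, which limits the number $N$ of unknowns. We determine the worst-case size of the sparsest usable factor, up to $N^{o(1)}$, when the Jacobian is an M-matrix, as it is for monotone discretizations of diffusion, advection and reaction. The answer depends on how the equations are weighted. Without weights, on a $d$-dimensional grid, even a contraction rate of $1-N^{-100}$ can require $N^{2-1/d-o(1)}$ nonzero entries, as many as an exact factor. After multiplying each equation by a suitable positive number, $C_{\gamma,\varepsilon}N^{1+\gamma}$ entries give contraction rate $\varepsilon$, for any $\gamma,\varepsilon>0$. This bound holds for every nonsingular M-matrix, symmetric or not, and is independent of the mesh, the dimension and the condition number. For a class of semilinear equations, one such factor yields a globally convergent iteration for all inputs.

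## 1. Introduction

Many solution operators $\mathcal G:u\mapsto v$ are specified by a known equation $\mathcal F(u,v)=0$. Bacho et al. [1] showed that a learned model can evaluate them to machine precision if it predicts the linear algebra inside Newton's method. After discretization with $N$ unknowns, their method iterates

$$v_{n+1}=v_n-\hat R\hat R^TJ^T\mathcal F(u,v_n),\qquad J=\frac{\delta\mathcal F}{\delta v}(u,v_n),\tag{1.1}$$

where $\hat R$ is a prediction of the Cholesky factor of $(J^TJ+\lambda I)^{-1}$. We have absorbed the step size into $\hat R$.

A step of (1.1) solves no linear system. The number of nonzero entries of $\hat R$ governs both the cost of a step and the output dimension of the model. The authors of [1] identify the cost of these factors as a limitation, and report that a sparse variant gives up accuracy. We study this limitation in two settings:

- **Fixed residual:** the iteration is applied to $\mathcal F$ as given.
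- **Weighted residual:** it is applied to $D\mathcal F$, for a positive diagonal matrix $D$ of our choice. This changes neither the solutions nor the sparsity of the Jacobian.

### 1.1. Summary of contributions

- **Almost linear factors after weighting.** Every nonsingular M-matrix can be weighted so that its inverse Gauss–Newton Hessian has a $(1\pm\varepsilon)$-accurate factor with $O(N^{1+\gamma})$ entries (Theorem 3.1). A product of two sparse matrices achieves $\varepsilon^{-4}Ne^{O(\sqrt{\log N})}$ entries (Theorem 3.2).
- **A sharp obstruction without weighting.** For some monotone grid operators, approximation saves at most logarithmic factors over exact nested dissection (Theorem 3.3). This holds for every ordering, Tikhonov parameter and regression method. A polynomial obstruction remains for symmetric diffusion (Proposition 3.4).
- **One factor for a nonlinear solution operator.** For semilinear equations with bounded monotone reaction rates, a single sparse factor gives geometric convergence for every input and every initial guess (Theorem 3.6).

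### 1.2. Brief review of the relevant literature

For uniformly elliptic operators, multiresolution orderings give approximate Cholesky factors of the Green's matrix with $N\operatorname{polylog}N$ entries [2, 3]. These results underlie the discussion of sparsity in [1]. Their constants depend on the ellipticity of the operator and the geometry of the mesh, as do those of additive multilevel preconditioners [4]. Factorized sparse approximate inverses [5, 6] apply to general matrices, and recent work optimizes or learns them [7, 8]. We know of no uniform almost linear bound on their size.

Bounds independent of geometry come from Laplacian solvers. Peng and Spielman [9] approximate the inverse of a symmetric diagonally dominant matrix by a chain of sparse matrices, whose length is logarithmic in the condition number. Kyng et al. [10] obtain approximate Cholesky factorizations of linear size. Cohen et al. [11] obtain sparse LU factorizations of Eulerian directed Laplacians. The last two results factor the matrix itself, so they require triangular solves, and their guarantees are in energy-type norms. They do not provide an explicit factor of $(J^TJ)^{-1}$. Moreover, $J^TJ$ generally has neither a maximum principle nor diagonal dominance. This leaves the question:

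> *Can the explicit step (1.1) be both sparse and contractive, uniformly over meshes and coefficients?*

Our proofs use several known ideas. Lemma A.1 is the divisible sandpile of Levine and Peres [12]. Lemmas A.2 and A.3 are weighted versions of sampled matrix products [13] and entrywise sparsification [14]. The recursion resembles the repeated squaring in [9]. The weights come from a change-of-density iteration of the kind used by Johnson and Jones [15] and Rubio de Francia [16]. The main lower bound uses the action of expanders on sparse vectors [17].

### 1.3. Outline

Section 2 formulates the problem and describes the construction. Section 3 states the results, and Section 4 discusses their limits. All proofs are in Appendix A.

## 2. Explicit Newton–Kantorovich steps

### 2.1. The factorization problem

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\kappa$ for the condition number and $\operatorname{nnz}$ for the number of nonzero entries. For the increment $\delta v$ in (1.1),

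$$\|\mathcal F+J\delta v\|\le\theta(J,\hat R)\,\|\mathcal F\|,\qquad \theta(J,\hat R):=\|I-J\hat R\hat R^TJ^T\|.\tag{2.1}$$

Thus $\theta$ is the worst-case forcing term in the inexact Newton analysis of [1]. For a linear equation it is exactly the spectral radius of the iteration. Define

$$s(J,\varepsilon):=\min\{\operatorname{nnz}(\hat R):\theta(J,\hat R)\le\varepsilon\}.$$

The minimum is over real matrices with $N$ rows and any number of columns. Since (1.1) only multiplies by $\hat R$ and $\hat R^T$, the factor need not be triangular.

A *nonsingular M-matrix* is an invertible matrix with nonpositive off-diagonal entries and an entrywise nonnegative inverse. We call it *conservative* if its column sums are nonnegative.

#### 2.1.1. Advection, diffusion and reaction as a running example

Consider $-\nabla\cdot(a\nabla v)+\nabla\cdot(bv)+g(x,v)=u$ with Dirichlet conditions and $a>0$. A two-point upwind finite volume scheme has the form

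$$\mathcal F(u,v)=Av+g(v)-u,\qquad g(v)_x=g_x(v_x),\tag{2.2}$$

where $A$ is a conservative nonsingular M-matrix. If $g_x'\ge0$, so is every Jacobian of $\mathcal F$. This requires no bound on the contrast of $a$ or on the Péclet number.

### 2.2. Weighted residuals

Applied to $D\mathcal F$, the iteration becomes

$$v_{n+1}=v_n-\hat R\hat R^TJ^TD^2\mathcal F(u,v_n).\tag{2.3}$$

With $Q_D=(J^TD^2J)^{-1}$, the condition $\theta(DJ,\hat R)\le\varepsilon$ is equivalent to

$$(1-\varepsilon)Q_D\preceq\hat R\hat R^T\preceq(1+\varepsilon)Q_D.\tag{2.4}$$

### 2.3. The construction

Regard a nonnegative residual as a distribution of mass. For a conservative M-matrix, a correction supported on $V$ points spreads a unit mass to density at most $1/V$. Doing this for each of the $N$ point sources would cost $NV$ entries. However, a product of two such spreading maps is close to a nonnegative matrix of rank about $N/V$. Only that many distributions need to be spread further.

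> **Algorithm 1.** Spreading at level $j\in\{0,\dots,k\}$.
> 1. If $j=0$, do nothing.
> 2. Otherwise, apply level $j-1$ twice in succession.
> 3. By sampling, express the resulting residuals through about $N^{1-(j-1)/k}$ distributions.
> 4. Spread each of them to density at most $N^{-j/k}$. If $j=k$, remove each of them exactly.

There are $2^k-1$ stages, each with about $N^{1+1/k}$ entries. Mass from many sources may pile up on a few equations, and the weights compensate for this. A final orthogonalization between levels gives (2.4).

## 3. Theoretical results

Throughout, $N\ge2$.

### 3.1. Weighted residuals

**Theorem 3.1 (Almost linear Gauss–Newton factors).** *For every $\gamma>0$ and $\varepsilon\in(0,1)$ there is a constant $C_{\gamma,\varepsilon}$ with the following property. For every nonsingular M-matrix $J\in\mathbb R^{N\times N}$ there is a positive diagonal matrix $D$ such that*

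$$s(DJ,\varepsilon)\le C_{\gamma,\varepsilon}N^{1+\gamma}.$$

*One can take $\kappa(D)\le2N\kappa(J)$. If $J$ is conservative, one can take the diagonal entries of $D^{-2}$ to be at least $1$, with mean at most $2$.*

The matrix $J$ need not be sparse. In the conservative case, $n$ steps reduce the unweighted residual of a linear equation by a factor of $\sqrt{2N}\,\varepsilon^n$ or better, whatever the condition number.

The constant in Theorem 3.1 grows rapidly as $\gamma,\varepsilon\to0$. Allowing a second factor, or a slower contraction, gives better bounds.

**Theorem 3.2 (Explicit bounds).** *There is an absolute constant $C$ such that, for every nonsingular M-matrix $J$, integer $k\ge1$ and $\varepsilon\in(0,1)$, there are a positive diagonal $D$ and matrices $\Phi,\hat Y$ with*

$$\|I-DJ\Phi\hat Y\|\le\varepsilon,\qquad \operatorname{nnz}(\Phi)+\operatorname{nnz}(\hat Y)\le C\,32^k\varepsilon^{-4}N^{1+1/k}\log^3(2N).$$

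*Moreover, $\theta(DJ,\alpha\Phi)\le1-4^{-k-3}$ for some $\alpha>0$. The bounds on $D$ in Theorem 3.1 hold here too.*

The choice $k=\lceil\sqrt{\log N}\rceil$ gives $\varepsilon^{-4}Ne^{O(\sqrt{\log N})}$ entries.

### 3.2. Fixed residuals

A matrix indexed by grid points is *local* if $J_{xy}=0$ whenever $\|x-y\|_\infty>1$.

**Theorem 3.3 (Sharp size without weights).** *Let $d\ge2$, and consider the grid $\{1,\dots,L\}^d$ with $N=L^d$ points.*

*(i) Every nonsingular local $J$ satisfies $s(J,0)\le C_dN^{2-1/d}$.*

*(ii) For every $p>0$ and all sufficiently large $L$, there is a local nonsingular M-matrix $J$ with unit diagonal, nonnegative row sums and $\kappa(J)\le N^{p+5}$ such that*

$$s(J,1-N^{-p})\ge c_d\,\frac{N^{2-1/d}}{(\log N)^{2d-1}}.$$

Part (i) is the classical nested dissection count [6, 18]. In three dimensions, weighting therefore lowers the worst-case size from $N^{5/3-o(1)}$ to $N^{1+o(1)}$.

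All rows in (ii) have norm between $1$ and $2$, so ordinary row equilibration does not find the right weights. Symmetry does not remove the need for them either.

**Proposition 3.4 (Symmetric diffusion).** *Fix $\varepsilon\in(0,1)$. For large $n$ and $N=2n^2$, there is a symmetric conservative nonsingular M-matrix $J$ on $\{1,\dots,n\}^2\times\{1,2\}$, coupling only nearest neighbors, such that $\kappa(J)\le N^{C}$ and*

$$s(J,\varepsilon)\ge c_\varepsilon N^{5/4}/\log N.$$

**Remark 3.5 (Tikhonov regularization).** In (1.1), the parameter $\lambda$ only influences the choice of $\hat R$. The lower bounds therefore cover every $\lambda$. The factor in (2.4) also approximates $(J^TD^2J+\lambda I)^{-1}$ to relative error $3\varepsilon$ whenever $0\le\lambda\le\varepsilon\,\sigma_{\min}(DJ)^2$.

### 3.3. Application to the running example

For (2.2), the Jacobian in (2.3) can be frozen, so that all steps share the same matrices.

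**Theorem 3.6 (Global convergence with one factor).** *Let $\gamma>0$ and $\rho\in(0,1)$. Let $A$ be a conservative nonsingular M-matrix, let $\Lambda\ge0$ be diagonal, and put $J=A+\Lambda$. Suppose that the column sums of $\Lambda J^{-1}$ are at most $\rho$. Then there are $D$ and $\hat R$, with $\operatorname{nnz}(\hat R)\le C_{\gamma,\rho}N^{1+\gamma}$, such that the iteration (2.3) for (2.2) satisfies*

$$\|\mathcal F(u,v_n)\|\le C_\rho\sqrt N\,\rho^{n/2}\,\|\mathcal F(u,v_0)\|$$

*for all $u$, all $v_0$, and all differentiable $g$ with $0\le g_x'\le\Lambda_{xx}$.*

The parameter $\rho$ bounds the fraction of a point source that the reaction $\Lambda$ absorbs before the boundary does. The bounds depend on the coefficients only through $\rho$. For sparse $A$ and fixed $\rho$, a relative residual $\tau$ costs $O(N^{1+\gamma}\log(N/\tau))$ operations.

## 4. Conclusion and Outlook

For monotone discretizations, the step (1.1) need not trade sparsity for accuracy once the equations are suitably weighted. Without weights, no choice of regression method can make it much sparser than an exact factorization in the worst case. This suggests treating the $N$ weights as additional outputs of the model.

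Our results concern what the architecture can represent in exact arithmetic. We do not prove that the map from coefficients to weights and factors can be learned from few samples. The construction uses linear programs, sampling and dense linear algebra, and we do not claim that it runs in almost linear time. We leave open whether the factor can be made triangular, whether $N^\gamma$ can be replaced by a power of $\log N$, and what weighting achieves without a maximum principle.

## Appendix A. Proofs

### A.1. Weighted norms

We write $|X|$ for the entrywise absolute value of $X$. A *kernel* is a nonnegative matrix whose column sums are at most $1$. For a vector $\mu\ge0$, put

$$\|b\|_\mu^2=\sum_x b_x^2/\mu_x$$

on vectors supported where $\mu>0$. Let $\|\cdot\|_{\mu\to\nu}$ be the associated operator norm. The Cauchy–Schwarz inequality gives

$$\Big\|\sum_ib_i\Big\|_\mu^2\le\sum_i\|b_i\|_{\mu_i}^2\qquad\text{if }\sum_i\mu_i\le\mu.\tag{A.1}$$

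It also gives $(Xb)_x^2\le(|X|\mu)_x\sum_z|X_{xz}|b_z^2/\mu_z$, and hence the Schur test

$$\|X\|_{\mu\to\nu}\le\sqrt{\alpha\beta}\qquad\text{if }\mathbf 1^T|X|\le\alpha\mathbf 1^T\text{ and }|X|\mu\le\beta\nu.\tag{A.2}$$

Write $[E]_\mu\le e$ if $\|E\|_{\mu\to\nu}\le e$ for some $\nu\ge0$ with $\|\nu\|_1\le1$. For every kernel $K$,

$$[E_1]_\mu\le e_1,\ [E_2]_\mu\le e_2\ \Longrightarrow\ [E_1+E_2]_\mu\le e_1+e_2,\qquad [E]_{K\mu}\le e\ \Longrightarrow\ [EK]_\mu\le e.\tag{A.3}$$

For the first implication, apply (A.1) with $\nu=(e_1\nu_1+e_2\nu_2)/(e_1+e_2)$. For the second, (A.2) gives $\|K\|_{\mu\to K\mu}\le1$.

We use the matrix Bernstein inequality [19, Theorem 1.6]. Let $X_i$ be independent centered $a\times b$ matrices with $\|X_i\|\le B$. If $\sum\mathbb EX_iX_i^*$ and $\sum\mathbb EX_i^*X_i$ both have norm at most $\sigma^2$, then

$$\mathbb P\Big(\Big\|\sum X_i\Big\|\ge t\Big)\le(a+b)\exp\Big(-\frac{t^2}{2\sigma^2+2Bt/3}\Big).\tag{A.4}$$

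### A.2. Spreading and sampling

In Sections A.2 and A.3, $M$ is a conservative nonsingular M-matrix of order $N$.

**Lemma A.1 (Spreading).** *Let $\psi\ge0$, $\|\psi\|_1\le1$ and $V\ge1$. There is $\phi$ with at most $V$ nonzero entries such that $r=\psi-M\phi$ satisfies $0\le r\le1/V$ and $\|r\|_1\le1$.*

*Proof.* Minimize $\mathbf 1^T\phi$ subject to $\phi\ge0$ and $\psi-M\phi\le1/V$. The point $M^{-1}\psi$ is feasible.

Lowering $\phi_x$ does not increase $r_y$ for $y\ne x$. At a minimizer, therefore, $r_x=1/V$ whenever $\phi_x>0$. If $\phi_x=0$, then $(M\phi)_x\le0$, so $r_x\ge0$. Finally, $\mathbf 1^Tr\le\mathbf 1^T\psi\le1$ because $M$ is conservative. This also bounds the support of $\phi$. ∎

**Lemma A.2 (Compression).** *Let $K_1,K_2$ be $N\times N$ kernels with entries at most $1/V$. Let $\mu\ge0$, $\|\mu\|_1\le1$, $\delta\in(0,1)$ and $n\ge C_0\delta^{-2}(N/V)\log(2N)$, where $C_0$ is an absolute constant. Then there are kernels $\Psi\in\mathbb R^{N\times n}$ and $Y\in\mathbb R^{n\times N}$ with $[K_2K_1-\Psi Y]_\mu\le\delta$.*

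*Proof.* Choose a probability vector $\pi\ge\frac12(K_1\mu+\mathbf 1/N)$, and put $\nu=\frac12(K_2\pi+\mathbf 1/N)$. Let $a_x$ be column $x$ of $K_2$. Let $y_x^T$ be row $x$ of $K_1$ divided by $\pi_x$. For $x\sim\pi$ we have $\mathbb E\,a_xy_x^T=K_2K_1$.

For $\|b\|_\mu\le1$, the bounds on the entries give

$$\|a_x\|_\nu^2\le\frac{2N}V,\qquad (y_x^Tb)^2\le\frac{(K_1\mu)_x}{V\pi_x^2}\le\frac{4N}V.$$

For $\|f\|_\nu\le1$, Cauchy–Schwarz and (A.2) give

$$\mathbb E\langle a_x,f\rangle_\nu^2\le\sum_z(K_2\pi)_z\frac{f_z^2}{\nu_z^2}\le2,\qquad \mathbb E(y_x^Tb)^2=\|K_1b\|_\pi^2\le2.$$

Thus, as an operator between the weighted spaces, $a_xy_x^T$ has norm at most $3N/V$. Both of its second moments have norm at most $8N/V$.

Draw $x_1,\dots,x_n$ independently from $\pi$. Let $\Psi$ have columns $a_{x_i}$, and let $Y_0$ have rows $y_{x_i}^T/n$. By (A.4), with probability at least $3/4$,

$$\|K_2K_1-\Psi Y_0\|_{\mu\to\nu}\le\delta/3.$$

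Each column sum of $Y_0$ is an average of $n$ independent variables in $[0,2N/V]$ with mean at most $1$. By the scalar case of (A.4) and a union bound, all column sums are at most $1+\delta/3$ with probability at least $3/4$.

When both events occur, $Y=Y_0/(1+\delta/3)$ is a kernel. Since $K_2K_1\mu\le4\nu$, we have $\|K_2K_1\|_{\mu\to\nu}\le2$. The error after rescaling is therefore at most $\delta/3+2\delta/3$. ∎

**Lemma A.3 (Sparsification).** *Let $X$ be an $a\times b$ matrix with $\|\,|X|\,\|\le B$, and let $0<\delta\le B$. There is $\hat X$ with $\|X-\hat X\|\le\delta$ and $\operatorname{nnz}(\hat X)\le C(B/\delta)^2(a+b)\log(a+b)$.*

*Proof.* Regard the row and column indices as disjoint sets. Put

$$H=\begin{pmatrix}0&|X|\\|X|^T&0\end{pmatrix},\qquad \omega=\Big(I-\frac H{2B}\Big)^{-1}\mathbf 1.$$

Then $\omega>0$ and $H\omega\le2B\omega$. Keep entry $(i,j)$ independently with probability

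$$p_{ij}=\min\Big\{1,\ \frac{r|X_{ij}|}B\Big(\frac{\omega_i}{\omega_j}+\frac{\omega_j}{\omega_i}\Big)\Big\},$$

and divide it by $p_{ij}$ if kept. The expected number of kept entries is at most $2r(a+b)$.

Entries with $p_{ij}<1$ have size at most $B/r$ after rescaling. In any row or column, their variances sum to at most $2B^2/r$. Take $r=C(B/\delta)^2\log(a+b)$, and apply (A.4) and Markov's inequality. ∎

### A.3. The recursion and the weights

Fix $k\ge1$ and $\eta\in(0,1)$. Put $T=2^k$ and

$$n_j=\big\lceil C_0T^2\eta^{-2}N^{1-(j-1)/k}\log(2N)\big\rceil,\qquad1\le j\le k.$$

A *stage of level $j$* is a pair $(\Phi,Y)$ in which $Y$ is an $n_j\times N$ kernel and $\Phi$ is an $N\times n_j$ matrix. Each column $\phi$ of $\Phi$ must have at most $N^{j/k}$ nonzero entries and satisfy $\|M\phi\|_1\le2$.

**Proposition A.4.** *For every $\mu\ge0$ with $\|\mu\|_1\le1$, there are $T-1$ stages $(\Phi_t,Y_t)$ such that $[I-M\sum_t\Phi_tY_t]_\mu\le\eta$.*

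*Proof.* Let $\delta=\eta/T$. We show by induction on $j\le k$ that every such $\mu$ admits a decomposition

$$I=MP+K+E,\qquad[E]_\mu\le(2^j-1)\delta.$$

Here $P$ is a sum of $2^j-1$ products $\Phi_tY_t$ from stages, and $K$ is a kernel with entries at most $N^{-j/k}$. For $j=k$ we require $K=0$. For $j=0$, take $K=I$ and $P=E=0$.

Let $j\ge1$. Apply the statement for $j-1$ to $\mu$, obtaining $P_1,K_1,E_1$. Apply it again to $K_1\mu$, obtaining $P_2,K_2,E_2$. Then

$$I=M(P_1+P_2K_1)+K_2K_1+E_1+E_2K_1.$$

If $(\Phi,Y)$ is a stage, so is $(\Phi,YK_1)$.

Lemma A.2, with $V=N^{(j-1)/k}$ and $n=n_j$, gives $K_2K_1=\Psi Y+E_3$ with $[E_3]_\mu\le\delta$. If $j<k$, apply Lemma A.1 to each column of $\Psi$ with $V=N^{j/k}$. This gives $\Psi=M\Phi+\Psi'$, where $\Psi'$ is a kernel with entries at most $N^{-j/k}$. If $j=k$, take $\Phi=M^{-1}\Psi$ and $\Psi'=0$. In both cases $(\Phi,Y)$ is a stage of level $j$. Set

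$$P=P_1+P_2K_1+\Phi Y,\qquad K=\Psi'Y,\qquad E=E_1+E_2K_1+E_3.$$

Because $Y$ is a kernel, the entries of $K$ are at most $N^{-j/k}$. By (A.3), $[E]_\mu\le2(2^{j-1}-1)\delta+\delta=(2^j-1)\delta$. ∎

In Proposition A.4, the input and the error are measured with different weights. We next make them agree.

**Proposition A.5.** *There are a diagonal $D>0$, a matrix $\Phi=[\Phi_1,\dots,\Phi_k]$ and a nonnegative matrix $Y$ with corresponding row blocks $Y_1,\dots,Y_k$ such that*

$$\|I-DM\Phi Y\|\le2\eta,\qquad\|DM\Phi\|\le4\sqrt T,\qquad\|Y\|\le\sqrt T.\tag{A.5}$$

*The block $\Phi_j$ has at most*

$$a_j:=CT^3\eta^{-2}N^{1-(j-1)/k}\log^2(2N)$$

*columns, each with at most $N^{j/k}$ nonzero entries. The diagonal entries of $D^{-2}$ are at least $1$ and have mean at most $2$.*

*Proof.* Start with $\mu_0=\mathbf 1/N$. Given $\mu_i$ with $\|\mu_i\|_1\le2^{-i}$, apply Proposition A.4 to $2^i\mu_i$. We obtain stages $(\Phi_{it},Y_{it})$ and $\nu_i\ge0$ with $\|\nu_i\|_1\le1$, such that $E_i=I-M\sum_t\Phi_{it}Y_{it}$ satisfies $\|E_i\|_{2^i\mu_i\to\nu_i}\le\eta$. Define

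$$\mu_{i+1}=2^{-i-2}\nu_i+\frac1{8T}\sum_t|M\Phi_{it}|\,Y_{it}\mu_i.\tag{A.6}$$

Then $\|\mu_{i+1}\|_1\le2^{-i-1}$ and $\|E_i\|_{\mu_i\to\mu_{i+1}}\le2\eta$.

Let $q=\lceil\log_2N\rceil$ and $\mu=\sum_{i<q}\mu_i$. Then $\mu\ge\mathbf 1/N$ and $\|\mu\|_1\le2$. Since $\mu_q\le\mu_0$, we also have $\sum_{i<q}\mu_{i+1}\le\mu$.

Put $\Theta_i=\operatorname{diag}(\mu_i/\mu)$, so that $\sum_{i<q}\Theta_i=I$. Concatenate the matrices $\Phi_{it}$ into $\Phi^0$, and stack the matrices $Y_{it}\Theta_i$ into $Y^0$. Then $I-M\Phi^0Y^0=\sum_iE_i\Theta_i$. By (A.1),

$$\Big\|\sum_iE_i\Theta_ib\Big\|_\mu^2\le\sum_i\|E_i\Theta_ib\|_{\mu_{i+1}}^2\le4\eta^2\sum_i\|\Theta_ib\|_{\mu_i}^2=4\eta^2\|b\|_\mu^2.$$

Delete the zero rows of $Y^0$ and the corresponding columns of $\Phi^0$. Put $w=Y^0\mu>0$. The column sums of $Y^0$ are at most $T$, and those of $|M\Phi^0|$ are at most $2$. By (A.6), $|M\Phi^0|w\le8T\mu$. Hence (A.2) gives

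$$\|Y^0\|_{\mu\to w}\le\sqrt T,\qquad\|M\Phi^0\|_{w\to\mu}\le4\sqrt T.$$

Finally, set

$$D=\operatorname{diag}(N\mu)^{-1/2},\qquad\Phi=\Phi^0\operatorname{diag}(Nw)^{1/2},\qquad Y=\operatorname{diag}(Nw)^{-1/2}Y^0D^{-1}.$$

The three weighted bounds become (A.5). Group the columns of $\Phi$ by level. There are at most $qTn_j$ columns of level $j$. ∎

### A.4. The upper bounds

If $J$ is not conservative, let $\ell=J^{-T}\mathbf 1>0$. The matrix $M=\operatorname{diag}(\ell)J$ is a nonsingular M-matrix with all column sums equal to $1$. We have

$$\|J\|^{-1}\le J_{xx}^{-1}\le\ell_x\le\sqrt N\,\|J^{-1}\|.$$

The weights in Proposition A.5 have condition number at most $\sqrt{2N}$. Their product with $\operatorname{diag}(\ell)$ therefore has condition number at most $2N\kappa(J)$. It thus suffices to treat $J=M$.

*Proof of Theorem 3.2.* We may assume $32^k\varepsilon^{-4}\le N$, since otherwise the exact inverse satisfies the bounds. Apply Proposition A.5 with $\eta=\varepsilon/4$. Its $q(T-1)$ stages give

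$$\operatorname{nnz}(\Phi)\le CT^3\varepsilon^{-2}N^{1+1/k}\log^2(2N).$$

The matrix $Y$ is nonnegative and has at most $CT^3\varepsilon^{-2}N\log^2(2N)$ rows. Lemma A.3, with $B=\sqrt T$ and $\delta=\varepsilon/(8\sqrt T)$, gives $\hat Y$ with at most $CT^5\varepsilon^{-4}N\log^3(2N)$ nonzero entries. By (A.5), $\|I-DM\Phi\hat Y\|\le\varepsilon$.

For every $f$, (A.5) also gives

$$\tfrac12\|f\|\le\|(DM\Phi Y)^Tf\|\le\sqrt T\,\|(DM\Phi)^Tf\|.$$

The eigenvalues of $(DM\Phi)(DM\Phi)^T$ therefore lie in $[1/(4T),16T]$. Take $\alpha^2=1/(16T)$. ∎

*Proof of Theorem 3.1.* Choose $k\ge2$ with $1/k<\gamma$. Apply Proposition A.5 with $\eta=\varepsilon/12$, and put $\delta=\varepsilon/(48k\sqrt T)$. We construct $U$ with $UU^T=I$ such that $YU$ is nearly block triangular. This will keep the large columns of $\Phi$ out of most columns of the factor.

*Step 1: Orthogonalization.* Fix $r=\lceil T/\delta^2\rceil$, and let

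$$h(t)=\Big(\frac{1-(1-t)^{2r}}t\Big)^{1/2},$$

which extends continuously to $[0,1]$. Set $B_k=I$. For $j=k,\dots,2$, define

$$X_j=Y_jB_j/\sqrt T,\qquad B_{j-1}=B_j(I-X_j^TX_j)^r,\qquad U_j=B_jX_j^Th(X_jX_j^T).$$

Finally, put $U_1=B_1$.

The matrices $B_j$, $X_j$ and $X_j^Th(X_jX_j^T)$ all have norm at most $1$. Moreover, $U_jU_j^T=B_jB_j^T-B_{j-1}B_{j-1}^T$ for $j\ge2$. Thus $U=[U_1,\dots,U_k]$ satisfies $UU^T=I$.

If $i>j$, then $U_j$ equals $B_{i-1}$ times a matrix of norm at most $1$. Consequently,

$$\|Y_iU_j\|\le\sqrt T\,\|X_i(I-X_i^TX_i)^r\|\le\sqrt T\max_{0\le t\le1}t(1-t^2)^r\le\sqrt{\frac T{2r+1}}\le\delta.$$

*Step 2: Sparsification.* Choose a polynomial within $\delta/\sqrt T$ of $h$ on $[0,1]$. Use it in place of $h$ to define $\tilde U_j$ for $j\ge2$, and put $\tilde U_1=U_1$. Then $\|Y_i(\tilde U_j-U_j)\|\le\delta$.

Each $Y_i\tilde U_j$ is a linear combination of products of the nonnegative matrices $Y_l$ and $Y_l^T$. The number of terms, their lengths and their coefficients depend only on $k$ and $\varepsilon$. Hence $\|\,|Y_i\tilde U_j|\,\|\le C_{k,\varepsilon}$.

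For $i\le j$, both dimensions of $Y_i\tilde U_j$ are at most $a_i$. Lemma A.3 gives a matrix $Z_{ij}$ within $\delta$ of it, with at most $C_{k,\varepsilon}a_i\log(2N)$ nonzero entries. For $i>j$, put $Z_{ij}=0$. Every block of $Z-YU$ has norm at most $2\delta$, so $\|Z-YU\|\le2k\delta$.

*Step 3: The factor.* Put $\hat R=\Phi Z$. Then

$$\operatorname{nnz}(\hat R)\le\sum_{i\le j}N^{i/k}\operatorname{nnz}(Z_{ij})\le C_{k,\varepsilon}N^{1+1/k}\log^3(2N)\le C_{\gamma,\varepsilon}N^{1+\gamma}.$$

By (A.5),

$$\|DM\hat R-U\|\le2\eta+8k\sqrt T\,\delta=\varepsilon/3.$$

Since $UU^T=I$, we get $\theta(DM,\hat R)\le2\varepsilon/3+\varepsilon^2/9\le\varepsilon$. ∎

### A.5. The lower bounds

If $\theta(J,\hat R)\le1-\vartheta$ with $\vartheta>0$, then the columns $z$ of $\hat R$ satisfy

$$\vartheta I\preceq\sum_z(Jz)(Jz)^T\preceq2I.\tag{A.7}$$

*Proof of Theorem 3.3(i).* The matrix $J^TJ$ couples points at $\ell^\infty$ distance at most two. Recursively cut each box into $2^d$ boxes using slabs of thickness two, and order the slabs after the boxes they separate.

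Consider the upper triangular factor of $(J^TJ)^{-1}$. Its $i$th column is proportional to the last column of the inverse of the leading $i\times i$ block of $J^TJ$. It is therefore supported in the box whose slabs contain point $i$. The total number of entries is at most

$$C_d\sum_{j\ge0}2^{jd}(L/2^j)^{2d-1}\le C_d'L^{2d-1}.\qquad∎$$

*Proof of Theorem 3.3(ii).* We use two published facts.

- There is $c_0>0$ such that, for all large $m$, some $64$-regular bipartite graph with $m$ vertices on each side has the following property: each left set $S$ with $|S|\le c_0m$ has at least $60|S|$ neighbors [20, §4.6].
- Every permutation of $\Sigma=\{1,\dots,n\}^{d-1}$ is a product of at most $2dn$ rounds of disjoint nearest-neighbor swaps [21].

*Step 1: The expander.* Let $H$ be the $m\times m$ adjacency matrix of this graph divided by $64$. It is doubly stochastic. We claim that, if $x$ has at most $c_0m$ nonzero entries,

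$$\|Hx\|_1\ge\tfrac78\|x\|_1,\qquad\|Hx\|\le\tfrac38\|x\|.\tag{A.8}$$

By Hall's theorem, the indices in the support of $x$ can be assigned disjoint sets of $60$ neighbors. On this support write $H=H_1+H_2$, where $H_1$ contains the assigned edges. Then $\|H_1x\|_1=\frac{15}{16}\|x\|_1$ and $\|H_1x\|\le\frac18\|x\|$. The matrix $H_2$ has column sums $1/16$ and row sums at most $1$. So $\|H_2x\|_1\le\frac1{16}\|x\|_1$ and $\|H_2x\|\le\frac14\|x\|$. This proves (A.8).

*Step 2: The matrix.* Let $n=64\lfloor c_dL/\log N\rfloor$. Partition $\Sigma$ into $m=n^{d-1}/64$ blocks of size $64$.

Averaging over the blocks is a product of six pairwise averagings. Each is conjugate, by a permutation, to an averaging of adjacent pairs. Block averaging is thus a product of $O_d(n)$ local doubly stochastic matrices.

Next, label the points of block $i$ in two ways: by the edges at left vertex $i$, and by the edges at right vertex $i$. Matching the labels defines a permutation of $\Sigma$. This permutation, followed by block averaging, acts as $H$ on vectors that are constant on blocks.

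Put $q=\lceil\log_2N\rceil$. If $c_d$ is small enough, there are local doubly stochastic matrices $P_3,\dots,P_L$ on $\Sigma$ that carry out the following program:

1. Average over the blocks.
2. Repeat $q$ times: pause for $n$ identity steps, then apply $H$.
3. Fill the remaining steps with identities.

For a vector $z$ on the grid, let $z_t$ be its restriction to $\Sigma\times\{t\}$. With $\tau=N^{-p-4}$, define

$$(Jz)_1=z_1-(1-\tau)z_2,\qquad(Jz)_2=z_2-z_1,\qquad(Jz)_t=z_t-P_tz_{t-1}\quad(t\ge3).$$

On the rest of the grid, let $J$ be the identity. This matrix is local, and has unit diagonal and nonnegative row sums. It satisfies

$$\tau z_2=(Jz)_1+(Jz)_2,\qquad\|z_t-P_t\cdots P_3z_2\|\le\sqrt L\,\|Jz\|.\tag{A.9}$$

Forward substitution shows that $J^{-1}\ge0$ and $\|J^{-1}\|\le CL/\tau$. Since $\|J\|\le3$, we have $\kappa(J)\le N^{p+5}$ for large $L$.

*Step 3: Many columns nearly follow the program.* Assume (A.7) with $\vartheta=N^{-p}$. Let $x_0(z)\in\mathbb R^m$ be the vector of block means of $z_2$. Call $z$ *active* if $\|Jz\|<\sqrt\tau\,\|x_0(z)\|$.

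Let $\xi\in\mathbb R^m$ be a unit vector. By (A.9), $\tau\langle\xi,x_0(z)\rangle=\langle\tilde\xi,Jz\rangle$ for a vector $\tilde\xi$ independent of $z$, with $\|\tilde\xi\|^2=1/32$. Therefore

$$\sum_z\tau^2\langle\xi,x_0(z)\rangle^2\ge N^{-p}/32.$$

Inactive columns contribute at most $\tau\sum_z\|Jz\|^2\le2N\tau$, which is smaller. Hence no $\xi$ is orthogonal to $x_0(z)$ for all active $z$. There are thus at least $m$ active columns.

*Step 4: Active columns are large.* Scale an active column so that $\|x_0\|=1$, and put $x_j=H^jx_0$. Number the pauses $j=0,\dots,q-1$. By (A.9), during pause $j$ each $z_t$ is within $\sqrt{L\tau}$ of the block-constant extension of $x_j$.

Suppose that every pause contains a slice $z_t$ with at most $c_0m$ nonzero entries. Then each $x_j$ with $j<q$ is a vector with at most $c_0m$ nonzero entries plus a remainder on the other coordinates. The remainder has $\ell^1$ norm at most $\sqrt{mL\tau}\le\zeta:=N^{-3/2}$. By (A.8),

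$$\|x_{j+1}\|_1\ge\tfrac78\|x_j\|_1-2\zeta,\qquad\|x_{j+1}\|\le\tfrac38\|x_j\|+\zeta.$$

It follows that

$$(7/8)^q-16\zeta\le\|x_q\|_1\le\sqrt N\,\|x_q\|\le\sqrt N\big((3/8)^q+2\zeta\big).$$

For large $N$, the left side is at least $\frac12N^{-1/5}$ and the right side is at most $3N^{-9/10}$. This is a contradiction.

Some pause therefore has more than $c_0m$ nonzero entries in each of its $n$ slices. Summing over the active columns gives

$$\operatorname{nnz}(\hat R)\ge c_0m^2n\ge c_d'\,(L/\log N)^{2d-1}.\qquad∎$$

*Proof of Proposition 3.4.* Put $\vartheta=1-\varepsilon$, $h=\lfloor\sqrt{\vartheta n}/12\rfloor$ and $r=\lfloor ch/\log n\rfloor$, where $c$ is a small absolute constant.

*Step 1: A sign matrix.* An $a\times b$ matrix of independent random signs has least singular value at least $\sqrt a-C\sqrt b-t$ with probability at least $1-2e^{-c't^2}$ [22, Theorem 5.39]. Take $t=\sqrt h/4$ and apply a union bound. This gives $S\in\{\pm1\}^{h\times n}$ in which every submatrix with $h-r$ rows and $r$ columns has least singular value at least $\sqrt h/2$.

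*Step 2: The network.* Consider the lines

$$U_i=\{i\}\times\{1,\dots,n\}\times\{1\},\qquad H_j=\{1,\dots,n\}\times\{j\}\times\{2\}.$$

Give the edges within each line conductance $n^{100}$. Ground one point of each $H_j$ with conductance $n^{30}$. For $j\le h$, give the edges joining $U_i$ to $H_{2j-1}$ and $H_{2j}$ the conductances

$$W_{2j-1,i}=\frac{1+S_{ji}}{2h},\qquad W_{2j,i}=\frac{1-S_{ji}}{2h}.$$

All other conductances are zero. Let $J$ be the grounded Laplacian of this network. Every point has a path to ground of resistance at most $n$, so $\|J^{-1}\|\le2n^3$. Hence $\kappa(J)\le N^C$.

*Step 3: Line sums.* Assume (A.7). We may suppose that $\hat R$ has at most $N^2$ columns, since zero columns can be deleted. Each column has energy $z^TJz\le4n^3$. It therefore varies by at most $2n^{-48}$ on each line, and is $O(n^{-13})$ on the lines $H_j$.

Choose a point on each line, taking a zero of $z$ whenever the line contains one. Let $y_i$ be the chosen value on $U_i$. For $j\le2h$, let $y_j'$ be $n^{30}$ times the chosen value on $H_j$. Then

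$$\operatorname{nnz}(z)\ge n\big(\operatorname{nnz}(y)+\operatorname{nnz}(y')\big).$$

Let $a(z)\in\mathbb R^n$ and $b(z)\in\mathbb R^{2h}$ collect the sums of $Jz$ over these lines. Currents within a line cancel, and each column of $W$ sums to $1$. Thus, entrywise,

$$a=y+O(n^{-12}),\qquad b=y'-Wy+O(n^{-12}).$$

By (A.7),

$$\sum_z\|a\|^2\ge\vartheta n^2,\qquad\sum_z\|b\|^2\le4hn,\qquad\|a\|^2\le2n\quad\text{for each }z.$$

*Step 4: Counting.* Suppose $\operatorname{nnz}(z)\le nr$. Then $y$ has at most $r$ nonzero entries, and $y'$ vanishes on at least $h-r$ pairs $\{2j-1,2j\}$. Since $(Wy)_{2j-1}-(Wy)_{2j}=(Sy)_j/h$, Step 1 gives $\|y'-Wy\|^2\ge\|y\|^2/(8h)$. Hence

$$\|a\|^2\le16h\|b\|^2+O(n^{-20}).$$

Such columns contribute at most $64h^2n+o(1)\le\vartheta n^2/2$ to $\sum_z\|a\|^2$. At least $\vartheta n/4$ columns therefore have more than $nr$ nonzero entries. This gives $\operatorname{nnz}(\hat R)\ge c_\varepsilon n^{5/2}/\log n$. ∎

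### A.6. The running example

*Proof of Theorem 3.6.* The matrix $J$ is a conservative nonsingular M-matrix. Put

$$S=\rho^{-1/2}\Lambda J^{-1},\qquad c=1-\sqrt\rho,\qquad H=c\,(I-S)^{-1}.$$

Since $S\ge0$ has column sums at most $\sqrt\rho$, the matrix $H$ is a kernel. It satisfies $H\ge cI$ and $SH\le H$ entrywise.

Repeat the proof of Proposition A.5 with three changes. Start from $\mu_0=H\mathbf 1/N$, apply $H$ to the right side of (A.6), and take $q=\lceil\log_2(N/c)\rceil$. We still have $\|\mu_i\|_1\le2^{-i}$ and $\mu_q\le\mu_0$. The first two bounds in (A.5) gain a factor $c^{-1/2}$, and the resulting weight satisfies

$$S\mu\le\mu,\qquad c/N\le\mu_x\le2.$$

In the proof of Theorem 3.1, multiply $\eta$ and $\delta$ by $\sqrt c$. We obtain $\hat R$ with $\theta(DJ,\hat R)\le\varepsilon$ and at most $C_{\gamma,\varepsilon,\rho}N^{1+\gamma}$ nonzero entries, where $D=\operatorname{diag}(N\mu)^{-1/2}$. Thus $B=\hat R\hat R^TJ^TD^2$ satisfies $JB=I+E$ with $\|E\|_{\mu\to\mu}\le\varepsilon$.

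Let $r_n=\mathcal F(u,v_n)$. By the mean value theorem, $g(v_{n+1})-g(v_n)=\Gamma_n(v_{n+1}-v_n)$ for a diagonal matrix $0\le\Gamma_n\le\Lambda$. Therefore

$$r_{n+1}=r_n-(A+\Gamma_n)Br_n=-Er_n+(\Lambda-\Gamma_n)J^{-1}(I+E)r_n.$$

The nonnegative matrix $(\Lambda-\Gamma_n)J^{-1}$ has column sums at most $\rho$, and it maps $\mu$ to at most $\sqrt\rho\,\mu$. By (A.2), its weighted norm is at most $\rho^{3/4}$.

Choose $\varepsilon$ so that $\varepsilon+\rho^{3/4}(1+\varepsilon)\le\rho^{1/2}$. Then $\|r_n\|_\mu\le\rho^{n/2}\|r_0\|_\mu$. Passing to Euclidean norms costs a factor of at most $\sqrt{2N/c}$. ∎
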